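# ChoiceGAPs with Many Competitors: The Regular Diffusion Models That Guarantee Equilibria on Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ChoiceGAP framework of Serra, Spezzano and Subrahmanian, each vertex of a social network adopts one of several competitors and spreads only that one. Two independently diffusing competitors always have a strong equilibrium, while three may have none. We ask which diffusion models guarantee an equilibrium for any number of competitors when friendship is mutual. We answer this for all *regular* models: those that are continuous, strictly increasing and respect unanimity at 0 and 1. Networks are undirected and weighted, and each vertex has private information and a list of competitors it may adopt. We prove that a set of regular models guarantees a strong equilibrium if and only if each model is additive up to a change of scale, each satisfies an explicit inequality that rules out tipping, and all share one function that we call the gauge. When these conditions hold, every sequence of improving switches terminates. When one fails, existence is NP-hard with three competitors. In particular, the only regular means that guarantee an equilibrium are the arithmetic mean and its rescalings. We also show that no regular model guarantees a Nash equilibrium. Finally, for the arithmetic mean on unweighted networks in which private information has a fixed positive share of each vertex's attention, we find equilibria of any fixed accuracy with a linear number of arithmetic operations.

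## 1. Introduction

Many of the contests that play out on social networks have more than two sides. Several parties run in an election, and several carriers compete for the same subscribers. People weigh what they read against what their friends support, settle on one option, and pass on their enthusiasm for that option alone. A forecast based on the stable outcomes of this process makes sense only if a stable outcome exists.

Serra, Spezzano and Subrahmanian [2014] introduced ChoiceGAPs to describe such situations. Each competitor spreads by its own diffusion model, written as a generalized annotated program [Kifer and Subrahmanian 1992], and a choice rule makes each vertex pick one competitor. Their solution concept is the *strong equilibrium*. For independently diffusing competitors, they showed that one always exists with two competitors, and that existence is NP-hard with three. Their case study, the 2013 Italian election, involved three alliances and was run as four two-sided contests.

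However, their example without an equilibrium relies on one-way influence, whereas their Facebook network is undirected. This leaves a basic question open. *When friendship is mutual, which diffusion models can be used with any number of competitors?*

We answer this question for all regular diffusion models, with no differentiability assumption. After an example in Section 2 and the definitions in Section 3, Section 4 gives three conditions that together are necessary and sufficient.

1. Each model has the form $M(\mu)=\varphi(\int\psi\,d\mu)$, where $\mu$ is the distribution of the support that a vertex sees.
2. For $g=\psi\circ\varphi$, the ratio $(1-g(z))/(1-z)$ is nondecreasing.
3. A normalized integral of $g$, the *gauge*, is the same for all the models.

Plain averaging satisfies these conditions, so the two-competitor barrier disappears for it. Arbitrarily small perturbations of averaging can violate them. So can letting one party spread by the arithmetic mean and another by the quadratic mean, although each is harmless alone.

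Sufficiency rests on an energy function of the kind introduced by Cohen and Grossberg [1983] and Hopfield [1984]. The main work is the converse: we turn any violation of the conditions, however slight, into one-way influence along undirected edges.

Section 4 also shows that no regular model guarantees a Nash equilibrium, so the positive result depends on the solution concept of Serra et al. Section 5 shows that existence is NP-hard whenever it is not guaranteed. Section 6 gives a fast approximation algorithm for averaging. All proofs are in the Appendix.

## 2. A Simple Motivating Example

Three mutual friends $v_1,v_2,v_3$ must each choose one of the parties $1,2,3$. Indices are taken modulo 3. Each voter also follows eight pages, and so has ten sources of equal weight. A page rates every party in $[0,1]$. A friend reports her own utility for the party she chose, and 0 for the others.

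For $v_i$, party $i$ is divisive: three of her pages rate it 1 and five rate it 0. Party $i+1$ is moderate: all eight pages rate it $0.55$. All eight rate party $i+2$ at 0.

**Example 2.1.** Suppose that the utility of a party is the average of the ten values. If every $v_i$ chooses $i+1$, her utilities for $i,i+1,i+2$ are $0.344$, $0.44$ and $0.044$. This is an equilibrium. □

**Example 2.2.** Suppose instead that the utility is the expected *larger* value of two sources drawn at random with replacement. Party $i$ is then worth at least $0.51$ to $v_i$, and party $i+2$ at most $0.36$. So in an equilibrium each $v_i$ chooses $i$ or $i+1$.

Party $i$ is worth $0.51+0.13s\le 0.64$ to $v_i$, where $s$ is the report of $v_{i-1}$. The report of $v_{i+1}$ for party $i+1$ is therefore at most $0.64$, and that party is worth between $0.528$ and $0.5616$ to $v_i$.

If $v_{i-1}$ chooses her moderate party, which is $i$, then $s\ge0.528$ and party $i$ is worth more than $0.578$ to $v_i$. Otherwise it is worth $0.51$. Thus $v_i$ chooses her divisive party exactly when $v_{i-1}$ chooses her moderate one. This is impossible on a triangle, so there is no equilibrium. □

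## 3. ChoiceGAPs on Undirected Networks

### 3.1 Social Network Formalization

A *profile* is a finitely supported nonnegative measure $\mu$ on $[0,1]$ of total mass $|\mu|\le1$. It records how much of a voter's attention goes to each level of support. Missing mass is understood to sit at 0. We write $\delta_t$ for the unit mass at $t$.

**Definition 3.1 (Network).** A *network* with competitors $1,\dots,m$ consists of:

1. a finite set $V$ of *voters*, with weights $w_{uv}=w_{vu}\ge0$ and $w_{vv}=0$;
2. an *attention* $d_v>0$ for each voter, of which $u$ receives the *share* $p_{vu}=w_{uv}/d_v$;
3. a nonempty *list* $L(v)\subseteq\{1,\dots,m\}$ for each voter;
4. a *private profile* $\sigma_{v,c}$ for each $c\in L(v)$, with $|\sigma_{v,c}|+\sum_u p_{vu}\le1$. □

Intuitively, $d_v$ is the weighted degree of $v$, counting both friends and pages, and $\sigma_{v,c}$ holds her pages' ratings of $c$. The lists play the role of the product sets of Apt and Simon [2013].

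### 3.2 Diffusion Models

**Definition 3.2 (Regular model).** A *diffusion model* is a map $M$ from profiles to $[0,1]$ that is unchanged by adding mass at 0. It is *regular* if:

1. $M(0)=0$ and $M(\delta_1)=1$;
2. $M(\mu+\varepsilon\delta_s)<M(\mu+\varepsilon\delta_t)$ whenever $s<t$ and $0<\varepsilon\le1-|\mu|$;
3. for each $k$, $M(\sum_{i=1}^k p_i\delta_{t_i})$ is continuous in $(p_1,\dots,p_k,t_1,\dots,t_k)$.

It is a *mean* if $M(\delta_t)=t$ for all $t$. □

Both models of Section 2 are regular means. The arithmetic mean $\int t\,d\mu(t)$ is the rule of DeGroot [1974] and the first model in the experiments of Serra et al. Their other two models take a maximum over friends and are not regular.

### 3.3 Semantics

A network and models $M_1,\dots,M_m$ define a ChoiceGAP. For each $v$ and $c\in L(v)$ it has the rule

$$c^U(v):M_c\Big(\sigma_{v,c}+\sum_u p_{vu}\delta_{X_u}\Big)\ \leftarrow\ \bigwedge_{u:\,w_{uv}>0}c^D(u):X_u ,$$

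where $c^U$ is the utility predicate and $c^D$ is the decision predicate. It also has the vertex choice rule $1^D(X),\dots,m^D(X)\hookleftarrow 1^U(X),\dots,m^U(X)$. Private information enters through $M_c$; there are no separate utility facts. This is a $VIC_m$ program in the terminology of Serra et al., and their semantics specializes as follows.

**Definition 3.3 (Strong equilibrium).** A *state* $S$ picks $S(v)\in L(v)$ for each voter. For $x\in[0,1]^V$, let

$$U^S_{v,c}(x)=M_c\Big(\sigma_{v,c}+\sum_{u:\,S(u)=c}p_{vu}\,\delta_{x_u}\Big).$$

Let $x^S$ be the least solution of the equations $x_v=U^S_{v,S(v)}(x)$. The *utility* of $c$ to $v$ in $S$ is $U^S_{v,c}=U^S_{v,c}(x^S)$. An *improving switch* moves one voter $v$ to some $c\in L(v)$ with $U^S_{v,c}>x^S_v$. A state with no improving switch is a *strong equilibrium*. □

The least solution exists by the Knaster–Tarski theorem and represents the minimal model of the program induced by $S$. The word "strong" does not refer to coalitions.

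**Definition 3.4 (Safe set).** A nonempty set $\mathcal M$ of models is *safe* if, for every $m$ and all $M_1,\dots,M_m\in\mathcal M$ (repetitions allowed), every network has a strong equilibrium. □

## 4. The Safe Sets of Diffusion Models

We first name the properties that appear in the classification.

**Definition 4.1 (Additive, non-tipping, gauge).** A model $M$ is *additive* if

$$M(\mu)=\varphi\Big(\int\psi\,d\mu\Big)$$

for increasing homeomorphisms $\varphi,\psi$ of $[0,1]$. Its *response* is $g=\psi\circ\varphi$. It is *non-tipping* if $(1-g(z))/(1-z)$ is nondecreasing on $[0,1)$. Its *gauge* is

$$\Gamma(x)=\frac{G(\varphi^{-1}(x))}{G(1)},\qquad\text{where } G(z)=\int_0^z g. \qquad\square$$

These functions are determined by $M$, since $\varphi(z)=M(z\delta_1)$ and $\psi(t)=\varphi^{-1}(M(\delta_t))$. Every convex response is non-tipping. When the condition fails, there is a pair of friends whose utilities jump under an arbitrarily small increase in private support (Appendix A.4).

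We can now state the main theorem.

**Theorem 4.2 (Classification).** *For a nonempty set $\mathcal M$ of regular models, the following are equivalent.*

1. *$\mathcal M$ is safe.*
2. *With three competitors and models from $\mathcal M$, every network whose lists have size at most two has a strong equilibrium.*
3. *With any number of competitors and models from $\mathcal M$, every sequence of improving switches in every network is finite.*
4. *All models in $\mathcal M$ are additive and non-tipping, and they all have the same gauge.*

For means, the answer is especially short.

**Corollary 4.3 (Means).** *A nonempty set of regular means is safe if and only if it consists of a single mean, of the form $\psi^{-1}(\int\psi\,d\mu)$ for an increasing homeomorphism $\psi$ of $[0,1]$. This remains true if only networks in which every voter may choose every competitor are considered.*

Such a mean is called *quasi-arithmetic*. It is the arithmetic mean read on a different scale. The following examples illustrate the three conditions in turn.

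**Example 4.4 (Additivity).** Mix the models of Examples 2.1 and 2.2 with weights $1-\eta$ and $\eta$, where $0<\eta\le1$. This mean satisfies $M(z\delta_t)=t\varphi(z)$ with $\varphi(z)=z+\eta z(1-z)$. Additivity would give $\psi=\varphi^{-1}$ and hence $\varphi(zz')=\varphi(z)\varphi(z')$, which is false. So the model is unsafe however small $\eta$ is. □

**Example 4.5 (Tipping).** Let $z=\int t\,d\mu$ be the probability that a randomly sampled source is persuasive. Requiring two successes out of two samples gives the safe model $z^2$. Requiring one out of two gives $1-(1-z)^2$, and requiring two out of three gives $3z^2-2z^3$. The ratios $(1-g(z))/(1-z)$ for these two models are $1-z$ and $(1-z)(1+2z)$, so both are unsafe. □

**Example 4.6 (Gauge).** For $a,b>0$, the model $(\int t^a d\mu)^b$ has response $z^{ab}$ and gauge $x^{a+1/b}$. A set of such models is safe exactly when each has $ab\ge1$ and all have the same value of $a+1/b$. Thus the arithmetic mean cannot safely be combined with the quadratic mean, but it can be combined with $(\int t^{3/2}d\mu)^2$. □

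The necessity proof is built around one idea. A heavy edge can always make a voter ignore a much lighter edge, so influence can be made one-way along a path of decreasing weights. To close such a path into an odd cycle, the weights must be raised again. We show that a violation of any of the three conditions gives an *amplifier*: a subnetwork in which a lighter edge controls a heavier one.

### 4.1 Nash Equilibrium vs. Strong Equilibrium

A state $S$ is a *Nash equilibrium* if $x_v^{S'}\le x_v^S$ whenever $S'$ differs from $S$ only at $v$. Here a voter anticipates how her own switch would come back to her through her friends. Under this concept, no positive case remains.

**Theorem 4.7 (Nash equilibria are never guaranteed).** *For every regular model $M$, some network with three competitors, all using $M$, has no Nash equilibrium.*

## 5. Complexity

For a safe set, the existence problem is trivial. The next result shows that it is intractable for every other set of regular models.

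**Theorem 5.1 (Existence complexity).** *If a nonempty set $\mathcal M$ of regular models is not safe, then there are fixed $M_1,M_2,M_3\in\mathcal M$ for which it is NP-hard to decide whether a given network with rational data has a strong equilibrium.*

The reduction uses finitely many rational constants that depend on the models. It does not need the models to be computable.

## 6. An Algorithm for the Averaging Model

Suppose that all $m$ competitors use the arithmetic mean, and that the numbers $b_{v,c}=\int t\,d\sigma_{v,c}$ are given. A state is an *$\varepsilon$-equilibrium* if $U^S_{v,c}\le x_v^S+\varepsilon$ for all $v$ and all $c\in L(v)$. Algorithm 1 finds one without ever computing a minimal model. It keeps an estimate $y_v$ of each voter's utility, together with the sums $z_{v,c}=b_{v,c}+\sum_{u:\,S(u)=c}p_{vu}y_u$.

**Algorithm 1** (tolerance $\eta$).

1. Choose any state $S$, set $y=0$, and put all voters in a queue.
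2. While the queue is nonempty:
   - Remove a voter $v$. Let $a=S(v)$, and let $c\in L(v)$ maximize $z_{v,c}$.
   - If $z_{v,c}>z_{v,a}+\eta$ or $|y_v-z_{v,a}|>\eta$, set $S(v)=c$ and $y_v=z_{v,c}$, update the sums of $v$'s friends, and add those friends to the queue.
3. Return $S$.

**Theorem 6.1.** *Let $\varepsilon,\pi\in(0,1]$. Suppose that all attentions and all nonzero weights are at least 1, and that $\sum_u p_{vu}\le1-\pi$ for every $v$. With $\eta=\pi\varepsilon/2$, Algorithm 1 returns an $\varepsilon$-equilibrium after $O\big(m\sum_v d_v/(\pi\varepsilon)^2\big)$ arithmetic operations.*

In an unweighted graph of voters and pages with edge set $E$, we have $\sum_v d_v\le2|E|$. The bound is then $O(m|E|)$ for fixed $\pi$ and $\varepsilon$.

## 7. Related Work

To the best of our knowledge, the diffusion models that guarantee equilibria on undirected networks have not been characterized before. The framework and the solution concept are due to Serra et al. [2014]. Their three-vertex counterexample is an odd directed cycle of negations, and directed cycles without equilibria also appear in Apt and Simon [2013]. Our counterexamples end in the same parity contradiction. The difference is that we must produce it with symmetric weights and with models that we do not choose.

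Coordination games on undirected graphs have a potential [Apt et al. 2017], as do the games of social interaction of Le Breton and Weber [2011]. On directed graphs, two colours guarantee an equilibrium, while existence in general is NP-complete [Apt et al. 2019]. Konishi et al. [1997] found an earlier contrast between two and three alternatives under positive externalities. Pei et al. [2026] give sufficient conditions for multi-strategy networks of conformists, rebels and stubborn agents. In these games, payoffs depend directly on the actions of others. In a ChoiceGAP, the strength of support also propagates, through a least fixpoint.

Our energy function is that of Cohen and Grossberg [1983] and Hopfield [1984], with one layer per competitor, much as in the competitive-layer model of Wersing et al. [2001]. Neary [2026] discusses the correspondence between binary Hopfield networks and games. An energy argument yields *some* fixpoint, while ChoiceGAPs require the *least* one. The non-tipping condition closes this gap, through the standard uniqueness argument for subhomogeneous maps (see Yates [1995]).

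The closest results in spirit determine which primitives guarantee pure Nash equilibria in other classes of games. Harks and Klimm [2012] do this for weighted congestion games. Chen et al. [2010] and Gopalakrishnan et al. [2014] do it for cost sharing, and the latter conclude that a potential is necessary. Theorem 4.2 reaches a conclusion of this kind for competitive diffusion, by different constructions.

Lemma A.5 is a version of the Kolmogorov–Nagumo–de Finetti characterization of quasi-arithmetic means (see Hardy et al. [1934]). There, a substitution property is taken as an axiom. Here, it is derived from the existence of equilibria.

## 8. Conclusion

On undirected networks, ChoiceGAPs need not be limited to two competitors. For regular diffusion models, strong equilibria are guaranteed exactly when the models are additive, do not tip, and share a gauge. In every other case, existence is NP-hard with three competitors. This matters when models are learned from data, since a fitted model can be arbitrarily close to averaging and still have no equilibrium on some network.

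Several questions remain. We have not classified models that are discontinuous or only weakly increasing. Our counterexamples use edge weights, and those for tipping also use lists, so more models may be safe on narrower classes of networks. Finally, safety allows several competitors to share a model. We have not characterized the fixed triples of distinct models that guarantee an equilibrium.

## Appendix A. Proofs

All models below are regular. We often use the following part of the Knaster–Tarski theorem: the least fixpoint of a monotone map $T$ on $[0,1]^V$ lies below every *supersolution*, that is, every $y$ with $T(y)\le y$.

For additive models we use the variables $y_v=\psi_{S(v)}(x_v)$ and the *fields*

$$z_{v,c}(y)=b_{v,c}+\sum_{u:\,S(u)=c}p_{vu}y_u,\qquad b_{v,c}=\int\psi_c\,d\sigma_{v,c}.$$

The vector $y^S$ corresponding to $x^S$ is the least solution of $y_v=g_{S(v)}(z_{v,S(v)}(y))$, and $U^S_{v,c}=\varphi_c(z_{v,c}(y^S))$.

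### A.1 The Conditions Are Sufficient

**Lemma A.1.** *Let each $g_v$ be the response of a non-tipping model, and let $b_v,p_{vu}\ge0$ satisfy $b_v+\sum_u p_{vu}<1$ for all $v$. Then the system $y_v=g_v(b_v+\sum_u p_{vu}y_u)$ has exactly one solution in $[0,1]^V$.*

*Proof.* A solution exists by monotonicity. Put $\bar y=1-y$, $\bar g_v(s)=1-g_v(1-s)$ and $e_v=1-b_v-\sum_u p_{vu}>0$. The system becomes $\bar y_v=\bar g_v(e_v+\sum_u p_{vu}\bar y_u)$, so every solution has $\bar y_v>0$ for all $v$. Non-tipping says that $\bar g_v(\theta s)\ge\theta\bar g_v(s)$ for $0<\theta\le1$.

Given two distinct solutions, name them so that $\theta=\min_v\bar y'_v/\bar y_v<1$. At a voter $v$ attaining the minimum,

$$\bar y'_v\ \ge\ \bar g_v\Big(e_v+\theta\sum_u p_{vu}\bar y_u\Big)\ >\ \bar g_v\Big(\theta e_v+\theta\sum_u p_{vu}\bar y_u\Big)\ \ge\ \theta\bar y_v ,$$

a contradiction. □

**Lemma A.2.** *If $M_1,\dots,M_m$ are additive and non-tipping and have a common gauge $\Gamma$, then every sequence of improving switches is finite.*

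*Proof.* Let $\kappa_c=1/G_c(1)$ and $G_c^*(y)=\int_0^y g_c^{-1}$. For a state $S$, $0<\lambda\le1$ and $y\in[0,1]^V$, define

$$E_S^\lambda(y)=\sum_v\kappa_{S(v)}d_v\Big(G^*_{S(v)}(y_v)-\lambda b_{v,S(v)}y_v\Big)-\lambda\sum_{\{u,v\}:\,S(u)=S(v)}\kappa_{S(v)}w_{uv}y_uy_v .$$

Write $c=S(v)$. The terms involving $v$ sum to $\kappa_cd_v\big(G_c^*(y_v)-\lambda z_{v,c}y_v\big)$, and $z_{v,c}$ does not depend on $y_v$. This expression has its unique minimum at $y_v=g_c(\lambda z_{v,c})$. By the identity $G_c(z)+G_c^*(g_c(z))=zg_c(z)$, the minimum value is

$$-\kappa_cd_vG_c(\lambda z_{v,c})=-d_v\,\Gamma\big(\varphi_c(\lambda z_{v,c})\big).\tag{1}$$

We claim that $y^S$ minimizes $E_S^1$. For $\lambda<1$, let $y^\lambda$ minimize $E_S^\lambda$. It solves $y_v=g_{S(v)}(\lambda z_{v,S(v)}(y))$, and by Lemma A.1 it is the only solution. Since $y^S$ is a supersolution of this system, $y^\lambda\le y^S$. Any limit point of $y^\lambda$ as $\lambda\uparrow1$ solves the original system and lies below $y^S$, so it equals $y^S$. The claim follows because $E_S^\lambda\to E_S^1$ uniformly.

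Let $\Phi(S)=E_S^1(y^S)$. Suppose that an improving switch of $v$ to $c$ produces $S'$. Let $y'$ agree with $y^S$ except that $y'_v=g_c(z_{v,c}(y^S))$. The switch changes neither the fields at $v$ nor the terms that do not involve $v$. The claim and (1) therefore give

$$\Phi(S')\ \le\ E^1_{S'}(y')\ =\ \Phi(S)-d_v\big(\Gamma(U^S_{v,c})-\Gamma(x_v^S)\big)\ <\ \Phi(S).$$

There are finitely many states, so the sequence terminates. □

### A.2 Gates and Vicious Circles

In Sections A.2–A.6 there are three competitors, named modulo 3, with $M_1=M_3$.

**Definition A.3 (Vicious circle).** A *vicious circle* consists of a network $C$ with rational data, a rational $\omega>0$, and a number $\tau\in(0,1)$, with the following properties.

- $C$ has distinguished voters $v_1,\dots,v_k$, indexed cyclically, with $k\equiv3\pmod 6$ and $L(v_i)=\{i,i+1\}$. Its other voters have lists of size one.
- The voter $v_1$ has enough unused attention for three more edges of weight $\omega$.
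- Suppose that $C$ is placed in a larger network and joined to the rest only by at most three such edges. Suppose that their other ends, called *triggers*, have list $\{1,3\}$ and utilities at least $\tau$ in every state. Then in every state:

  (∗) $v_i$ strictly prefers $i$ if $v_{i-1}$ chooses $i$, or if $v_i=v_1$ and some trigger chooses 1. Otherwise $v_i$ strictly prefers $i+1$. □

If no trigger chooses 1, then (∗) requires the statement "$v_i$ chooses $i$" to alternate around an odd cycle, so some $v_i$ has an improving switch. In particular, $C$ alone has no strong equilibrium. If some trigger chooses 1, we can let $v_1$ choose 1 and let $v_2,\dots,v_k$ follow (∗) in turn. Then no voter of $C$ has an improving switch.

We build vicious circles from gates. A *gate from $c$ to $c+1$* is a tuple $(\mu,\nu,\alpha,\beta)$ of two profiles and two positive numbers with $\max(|\mu|,|\nu|)+4\alpha+\beta<1$. It describes a voter with list $\{c,c+1\}$ and private profiles $\mu$ for $c$ and $\nu$ for $c+1$. She gives share $\alpha$ to her predecessor and share $\beta$ to her successor. Put

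$$A(s)=M_c(\mu+\alpha\delta_s),\qquad B(s)=M_{c+1}(\nu+\beta\delta_s).$$

The gate has *signal* $B(0)$, *echo* $M_c(\mu+4\alpha\delta_1)$ and *gain* $\beta/\alpha$. It *accepts* $(s_0,s_1,s_2)$ if

$$A(s_0)<B(0)\quad\text{and}\quad B(s_2)<A(s_1).$$

Acceptance is preserved when $s_1$ is raised or $s_2$ is lowered.

**Lemma A.4.** *Let $k\equiv3\pmod6$, and let $l_i,h_i\in(0,1)$ be indexed cyclically by $i=1,\dots,k$. Suppose that for each $i$ there is a gate from $i$ to $i+1$ that has signal above $l_i$, has echo below $h_i$, and accepts $(0,l_{i-1},h_{i+1})$. If the product of the gains exceeds 1, then a vicious circle exists.*

*Proof.* The hypotheses are strict inequalities, so by continuity we may take the gates to be rational. Lower $\beta_1$ until the product of the gains is exactly 1. This preserves the other hypotheses.

Let $v_i$ be the voter described by gate $i$. Set $d_1=1$ and $d_{i+1}=d_i\beta_i/\alpha_{i+1}$. This is consistent around the cycle because the gains multiply to 1. Join $v_i$ and $v_{i+1}$ with weight $d_i\beta_i$, so that the shares are as prescribed. Take $\omega=\alpha_1$ and $\tau=l_k$.

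Because of the lists, $v_i$ can receive support for $i$ only from $v_{i-1}$ and the triggers. She can receive support for $i+1$ only from $v_{i+1}$. In every state, her utility for $i+1$ is at least her signal, and her utility for $i$ is at most her echo.

Apply these bounds to her two neighbours. Her utility for $i+1$ lies in $[B_i(0),B_i(h_{i+1})]$. Her utility for $i$ is at least $A_i(l_{i-1})$ if some friend chooses $i$, and equals $A_i(0)$ otherwise. Acceptance now gives (∗). □

**Simple gates.** Suppose that all competitors use the same model $M$, and put $\varphi(z)=M(z\delta_1)$. By regularity, $\varphi$ is an increasing homeomorphism of $[0,1]$. Fix $r\ge0$ and $\alpha>0$ with $r+6\alpha<1$. For $\eta,\beta\in(0,\alpha)$, the gate $(r\delta_1,(r+\eta)\delta_1,\alpha,\beta)$ has signal above $\varphi(r)$ and echo $\varphi(r+4\alpha)$. We use two choices of $\eta$ and $\beta$.

- **(a)** Given $s_0<s_1$, choose $\eta$ with $A(s_0)<\varphi(r+\eta)<A(s_1)$. For small $\beta$, the gate accepts $(s_0,s_1,1)$. Its gain may be tiny.
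- **(b)** Given $s,\gamma\in(0,1)$, let $\beta=\gamma\alpha$. Since $M(r\delta_1+\beta\delta_s)<M(r\delta_1+\alpha\delta_s)$, the gate accepts $(0,s-\eta,s+\eta)$ for all small $\eta$. Its gain is $\gamma$.

### A.3 Additivity Is Necessary

A *reversal* for $M$ consists of profiles $\mu,\nu$ and numbers $\varepsilon>0$ and $t\in(0,1)$ such that $\max(|\mu|,|\nu|)+\varepsilon<1$,

$$M(\mu)<M(\nu),\qquad\text{and}\qquad M(\mu+\varepsilon\delta_t)>M(\nu+\varepsilon\delta_t).$$

**Lemma A.5.** *A model with no reversal is additive.*

*Proof.* Suppose that $M(\mu)\le M(\nu)$ and $|\mu|,|\nu|\le1-\varepsilon$, where $\varepsilon>0$. For $0<\eta<\varepsilon/2$ we have $M(\mu)<M(\nu+\eta\delta_1)$. Hence, for $t\in(0,1)$,

$$M\big(\mu+(\varepsilon-2\eta)\delta_t\big)\le M\big(\nu+\eta\delta_1+(\varepsilon-2\eta)\delta_t\big).$$

By continuity, $M(\mu+\varepsilon\delta_t)\le M(\nu+\varepsilon\delta_t)$ for all $t\in[0,1]$. Applying this in both directions, one atom at a time, gives

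$$M(\mu)=M(\nu)\ \Longrightarrow\ M(\mu+\rho)=M(\nu+\rho)\tag{2}$$

whenever both sums are profiles.

Let $\varphi(z)=M(z\delta_1)$ and $F=\varphi^{-1}\circ M$. Then $M(\mu)=M(F(\mu)\delta_1)$, and $F(\mu)\le|\mu|$ by monotonicity. If $|\mu|+|\rho|\le1$, two applications of (2) give

$$M(\mu+\rho)=M\big(F(\mu)\delta_1+\rho\big)=M\big((F(\mu)+F(\rho))\delta_1\big).$$

So $F(\mu+\rho)=F(\mu)+F(\rho)$. The continuous additive function $z\mapsto F(z\delta_t)$ equals $z\psi(t)$, where $\psi(t)=F(\delta_t)$. Regularity makes $\psi$ an increasing homeomorphism, and $F(\mu)=\int\psi\,d\mu$. □

**Lemma A.6.** *If $M$ is not additive, there is a vicious circle in which all competitors use $M$.*

*Proof.* Take a reversal. After adding a little mass at 1 to $\mu$, we may assume that $M(\mu)>0$. By continuity, there are $\theta>1$ and $0<l_0<l<t<h<1$ with $\max(|\mu|,|\nu|)+\theta\varepsilon<1$ and

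$$M(\mu+\varepsilon\delta_{l_0})>M(\nu+\theta\varepsilon\delta_h).$$

*The amplifiers.* For $0\le j\le n$, put

$$\mu_j=\mu+\frac{j\varepsilon}{n}\delta_{l_0},\qquad \nu_j=\nu+\frac{j\theta\varepsilon}{n}\delta_h.$$

Some $j=j(n)<n$ satisfies $M(\mu_j)<M(\nu_j)$ and $M(\mu_{j+1})\ge M(\nu_{j+1})$. For large $n$, the tuple $(\mu_j,\nu_j,\varepsilon/n,\theta\varepsilon/n)$ is a gate of gain $\theta$. It accepts $(0,l,h)$, because $A(0)<B(0)$ and $B(h)\le A(l_0)<A(l)$.

Pass to a subsequence along which $j/n\to\xi$, and put $s=M(\mu+\xi\varepsilon\delta_{l_0})\in(0,1)$. The echoes of these gates tend to $s$. So do their signals, since $M(\mu_j)<M(\nu_j)<M(\mu_{j+1})$.

*The other gates.* Let $r=\varphi^{-1}(t)$, and fix $\alpha$ so small that $r+6\alpha<1$ and $\varphi(r+4\alpha)<h$. Simple gates with these parameters have signal above $l$ and echo below $h$. We now fix three gates, in this order.

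1. $\mathsf{Rel}$ is a simple gate of type (b) with gain $\theta^{-1/2}$. It accepts $(0,s-\eta,s+\eta)$, where $0<s-\eta<s+\eta<1$.
2. $\mathsf{End}$ is a simple gate of type (a) that accepts $(0,\min(l,s-\eta),1)$. Call its gain $\gamma_0$.
3. $\mathsf{Amp}$ is an amplifier from the subsequence with signal above $s-\eta$ and echo below $s+\eta$.

*The cycle.* Arrange $3q$ copies of the pair $(\mathsf{Amp},\mathsf{Rel})$, followed by $\mathsf{Amp},\mathsf{End},\mathsf{End}$, in a cycle of length $6q+3$. Set $(l_i,h_i)=(s-\eta,s+\eta)$ at the amplifiers and $(l_i,h_i)=(l,h)$ elsewhere.

No two amplifiers are adjacent, and each $\mathsf{Rel}$ lies between two amplifiers. So every gate accepts the triple required by Lemma A.4. The product of the gains is $\theta^{1+3q/2}\gamma_0^2$, which exceeds 1 for large $q$. □

### A.4 Non-Tipping Is Necessary

**Lemma A.7.** *If $M$ is additive but fails the non-tipping condition, there is a vicious circle in which all competitors use $M$.*

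*Proof.* **Step 1: a tipping point.** Let $\rho(z)=(1-z)/(1-g(z))$. This function is positive and continuous on $[0,1)$, and $\rho(0)=1$. By hypothesis, there is $\zeta\in(0,1)$ such that $p_0=\min_{[0,\zeta]}\rho$ is less than $\rho(\zeta)$. Let $z_0$ attain this minimum.

For $f_p(z)=z-pg(z)$ we have

$$1-p-f_p(z)=(1-g(z))(\rho(z)-p).$$

In particular, $f_{p_0}(z_0)>f_{p_0}(\zeta)$. Fix a rational $p\in(0,p_0)$ so close to $p_0$ that $f=f_p$ still satisfies $f(z_0)>f(\zeta)$. Then $b=\max_{[0,\zeta]}f$ lies in $[0,1-p)$, and the least maximizer $z_*$ is below $\zeta$.

Put $y_0=g(z_*)$ and $y_1=g(\zeta)$, so that $y_0<y_1$. We have three facts.

- **(T1)** $g(b+py_0)=y_0$.
- **(T2)** If $f(z)>b$, then $z>\zeta$, and so $g(z)>y_1$.
- **(T3)** For each $\eta>0$ there is $b'<b$ such that $f(z)\ge b'$ implies $g(z)>y_0-\eta$.

The third follows by compactness, since $f<b$ on $[0,z_*)$.

**Step 2: three gates.** Choose rational simple gates of type (a), all with $r=0$, in the following order.

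- The gate $v_3$ accepts $(\psi^{-1}(y_0),\psi^{-1}(y_1),1)$.
- The gate $v_1$ accepts $(0,\tau,1)$, where $\tau>0$ is below the signal of $v_3$.
- The gate $v_2$ accepts $(0,\tau',1)$, where $\tau'>0$ is below the signal of $v_1$.

Set $d_1=1$, $d_2=\beta_1/\alpha_2$, $d_3=\alpha_1/\beta_3$ and $\omega=\alpha_1$. Join $v_3$ to $v_1$ with weight $\alpha_1$, and $v_1$ to $v_2$ with weight $\beta_1$.

It remains to connect $v_2$, using total weight $W=d_2\beta_2$, to $v_3$, using total weight $W'=d_3\alpha_3$. Let $\ell>0$ be the image under $\psi$ of the signal of $v_2$, and put $e=W\ell/3$. Fix a rational $K$ with $K(y_1-y_0)>W'+e$.

**Step 3: two tipping pairs.** Add voters $P_1,P_2,Q_1,Q_2$ with list $\{3\}$ and attention $D/2$, where $D$ is a large integer. For $j=1,2$, use these edges.

| Edge | $P_1P_2$ and $Q_1Q_2$ | $v_2P_j$ | $P_jQ_j$ | $Q_jv_3$ |
|---|---|---|---|---|
| Weight | $pD/2$ | $W/2$ | $K/2$ | $W'/2$ |

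Give $P_j$ the private profile $b_P\delta_1$, and give $Q_j$ the private profile $b_Q\delta_1$. If $b=0$, take $b_P=b_Q=0$. If $b>0$, take rationals with

$$0\le b-\frac{Ky_0}{D}-b_P\le\frac eD,\qquad 0\le b-\frac{Ky_0+W'}{D}-b_Q\le\frac eD .$$

For large $D$ these are nonnegative, and the mass constraints hold because $b+p<1$.

In any state, the least solution is symmetric in $j$. So the fields $z_P,z_Q$ of the new voters satisfy

$$f(z_P)=b_P+\frac{Wy_{\rm in}+Kg(z_Q)}{D},\qquad f(z_Q)=b_Q+\frac{Kg(z_P)+W'y_{\rm out}}{D}.$$

Here $y_{\rm in}$ is the $y$-value of $v_2$ if she chooses 3, and is 0 otherwise. The number $y_{\rm out}$ is defined in the same way for $v_3$.

**Step 4: if $v_2$ does not choose 3, then $g(z_Q)\le y_0$.** Suppose first that $b>0$. By (T1), the vector equal to $y_0$ on the four new voters and to 1 elsewhere is a supersolution.

Now suppose that $b=0$, so that $y_0=0$. Take the vector equal to 0 on the four new voters, to 0 at $v_3$ if she chooses 3, and to 1 elsewhere. It is a supersolution, because $v_3$ has no private support for 3 and $v_1$ cannot choose 3.

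**Step 5: if $v_2$ chooses 3, then $g(z_Q)>y_1$.** Here $y_{\rm in}\ge\ell$. If $b=0$, then $f(z_P)>0$, so $g(z_P)>y_1$ by (T2). Hence $f(z_Q)>0$, and (T2) applies again.

If $b>0$, then $f(z_Q)\ge b_Q$, and $b_Q\to b$ as $D\to\infty$. By (T3), we can fix $D$ so large that $g(z_Q)>y_0-e/K$ in every state. Then

$$f(z_P)>b+\frac{W\ell-2e}{D}>b,$$

so $g(z_P)>y_1$ by (T2). Consequently,

$$f(z_Q)>b+\frac{K(y_1-y_0)-W'-e}{D}>b,$$

and (T2) gives $g(z_Q)>y_1$.

Steps 4 and 5, with the triple accepted by $v_3$, prove (∗) for $v_3$. For $v_1$ and $v_2$, it follows directly from the triples they accept. □

### A.5 A Common Gauge Is Necessary

**Lemma A.8.** *If $M$ and $M'$ are additive with gauges $\Gamma\ne\Gamma'$, there is a vicious circle with $M_1=M_3=M$ and $M_2=M'$.*

*Proof.* Write $\Gamma[J]$ for the increment of $\Gamma$ over an interval $J$. The continuous function $\Gamma'-\Gamma$ vanishes at 0 and 1, but not everywhere. So there are $\theta>1$ and nondegenerate closed intervals $J,J'\subset(0,1)$ with

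$$\Gamma'[J]\ge\theta\,\Gamma[J],\qquad \Gamma'[J']\le\Gamma[J'].$$

Each inequality is inherited by at least one half of its interval. Halving repeatedly, we let $J$ and $J'$ shrink to points while keeping both inequalities.

Put $J_1=J_3=J$ and $J_2=J'$. Write $J_i=[a_i,a_i']$, and let $x_i\in(0,1)$ be its limit point. Fix $0<l_i<x_i<h_i<1$ and $\eta\in(0,\frac12)$. With $\Delta_{c,i}=\varphi_c^{-1}(a_i')-\varphi_c^{-1}(a_i)$, define gate $i$ by

$$\mu_i=\varphi_i^{-1}(a_i)\,\delta_1,\qquad \alpha_i=\frac{\Delta_{i,i}}{\psi_i(l_{i-1})},$$

$$\nu_i=\big(\varphi_{i+1}^{-1}(a_i)+\eta\Delta_{i+1,i}\big)\delta_1,\qquad \beta_i=\frac{(1-2\eta)\Delta_{i+1,i}}{\psi_{i+1}(h_{i+1})}.$$

As the intervals shrink, $\alpha_i,\beta_i\to0$, while the private masses stay bounded away from 1. So these tuples are eventually gates, and the signal and echo of gate $i$ tend to $x_i$. Gate $i$ accepts $(0,l_{i-1},h_{i+1})$, because

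$$A_i(0)=a_i<B_i(0)\le B_i(h_{i+1})<a_i'=A_i(l_{i-1}).$$

By the definition of the gauge, $\Gamma_c[J_i]=(1+o(1))\,\psi_c(x_i)\Delta_{c,i}/G_c(1)$. The constants $G_c(1)$ cancel around the cycle, and we obtain

$$\prod_{i=1}^3\frac{\beta_i}{\alpha_i}=(1+o(1))(1-2\eta)^3\cdot\frac{\Gamma'[J]}{\Gamma[J]}\cdot\frac{\Gamma[J']}{\Gamma'[J']}\cdot\prod_{i=1}^3\frac{\psi_i(l_{i-1})\,\psi_i(x_i)}{\psi_i(x_{i-1})\,\psi_i(h_i)} .$$

The two gauge ratios multiply to at least $\theta$. Take $\eta$ small and $l_i,h_i$ close to $x_i$, and then take the intervals short enough. The product then exceeds 1, and Lemma A.4 applies with $k=3$. □

### A.6 The Classification and NP-Hardness

**Proof of Theorem 4.2.** Lemma A.2 shows that (4) implies (3). Clearly (3) implies (1), and (1) implies (2). If (4) fails, one of Lemmas A.6–A.8 gives a vicious circle with models from $\mathcal M$. Its lists have size at most two and it has no strong equilibrium, so (2) fails. □

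**Proof of Corollary 4.3.** An additive mean has $\varphi=\psi^{-1}$. Its response is the identity, which is non-tipping, and its gauge is $\Gamma(x)=\psi(x)^2$. Two additive means with the same gauge are therefore equal. This proves the first statement.

For means, only Lemmas A.6 and A.8 are needed. In both, every $4\alpha_i+\beta_i$ can be made arbitrarily small while the signals stay above a positive constant. Now add the missing competitor $i+2$ to the list of $v_i$, with private profile 0. Its utility is at most $M_{i+2}((4\alpha_i+\beta_i)\delta_1)$, which is below the signal of $v_i$. So it is never chosen in a strong equilibrium, and the network with full lists has no strong equilibrium either. □

**Proof of Theorem 5.1.** Fix a vicious circle $(C,\omega,\tau)$ with models from $\mathcal M$, and write $M=M_1=M_3$. We reduce from Monotone 3-SAT, in which each clause has at most three literals, all positive or all negative. This problem is NP-complete [Garey and Johnson 1979, problem LO2].

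Fix a rational $r<1$ with $M(r\delta_1)\ge\tau$, and put $q=(1-r)/2$. Fix a rational $q'\in(0,q)$ with

$$M\big((r+q')\delta_1\big)<M(r\delta_1+q\delta_\tau).\tag{3}$$

Given a formula with $n$ clauses, build the following network.

- For each positive clause, take a copy of $C$.
- For each negative clause, take a copy of $C$ with competitors 1 and 3 exchanged. It behaves symmetrically because $M_1=M_3$.
- For each variable, take two voters $u,u'$ with list $\{1,3\}$, private profile $r\delta_1$ for both competitors, and attention $d=n\omega/q'$. Join them with weight $qd$. Join $u$, with weight $\omega$, to the voter $v_1$ of every clause containing the variable.

The clause edges take a total share of at most $q'$ at $u$, so the mass constraints hold. The utilities of $u$ and $u'$ are always at least $\tau$, so each $u$ is a trigger. The construction takes polynomial time.

Call a variable true when its voter $u$ chooses 1. By the remark after Definition A.3, in a strong equilibrium every positive clause has a true variable and every negative clause has a false one.

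Conversely, take a satisfying assignment, and let both $u$ and $u'$ choose according to it. By (3), neither has an improving switch, whatever the other voters do. Each clause has a trigger making the required choice. So its copy of $C$ can be given choices with no improving switch, and we obtain a strong equilibrium. □

### A.7 Proof of Theorem 4.7

Suppose that $v$ moves to $c$, turning $S$ into $S'$. The values of the voters already choosing $c$ cannot fall, so $x_v^{S'}\ge U^S_{v,c}$. Every Nash equilibrium is therefore a strong equilibrium, as Serra et al. also state for VIC programs. By the lemmas of Sections A.3 and A.4, we may thus assume that $M$ is additive and non-tipping.

Let $k(Z)=\frac12g(\frac12g(Z))$. For $z\in[0,\frac12)$, apply Lemma A.1 to the system $y=g(z+y'/2)$, $y'=g(y/2)$. It shows that the equation $Z=z+k(Z)$ has exactly one solution $Z(z)\in[0,1]$. This solution is nondecreasing in $z$ by monotonicity, and continuous by uniqueness and compactness.

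Non-tipping implies $g(z)\le z$. So for $a\in[0,\frac14]$, the number $f(a)=a-k(a)$ lies in $[0,\frac14]$, and $Z(f(a))=a$.

Since $k$ is strictly increasing, repeated halving of $[\frac18,\frac14]$ gives nested intervals $[a,a']$, of length $\Delta\to0$, with $k(a')-k(a)\ge3\eta\Delta$ for a fixed $\eta\in(0,\frac13)$. Put

$$r=f(a),\qquad r'=a+\eta\Delta,\qquad \alpha=\frac{(1-3\eta)\Delta}{g(a)}.$$

Then $r+\alpha g(a)\ge f(a')$. By continuity, we can fix an interval so short that $\alpha\le\frac18$ and $\alpha\,g(Z(r+\alpha))\le(1-2\eta)\Delta$.

Take a triangle $v_1,v_2,v_3$ with edge weights $\alpha$. Give $v_i$ the list $\{i,i+1\}$, with private profiles $r\delta_1$ for $i$ and $r'\delta_1$ for $i+1$. Attach to $v_i$, with weight $\frac12$, a further voter with list $\{i\}$ and private profile 0. All six attentions are 1.

In every state, the field of $v_i$ for the competitor she chooses satisfies the following bounds.

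1. If she chooses $i$, it is at most $Z(r+\alpha)$.
2. If she chooses $i+1$, it is at least $r'>a$. By item 1 for $v_{i+1}$, it is at most $r'+(1-2\eta)\Delta<a'$.
3. If she chooses $i$ and $v_{i-1}$ does not, it equals $Z(r)=a$.
4. If she and $v_{i-1}$ both choose $i$, then by item 2 for $v_{i-1}$ it is at least $Z(r+\alpha g(a))\ge a'$.

Her payoff is $\varphi$ of this field. So her unique best response is $i$ when $v_{i-1}$ chooses $i$, and $i+1$ otherwise. On a triangle, no state satisfies these three conditions. □

### A.8 Proof of Theorem 6.1

For the arithmetic mean, the terms of $E_S^1(y)$ involving $v$ sum to $d_v\big((y_v-z_{v,a})^2-z_{v,a}^2\big)$, where $a=S(v)$. An update at $v$ therefore lowers the energy by

$$d_v\big((y_v-z_{v,a})^2+z_{v,c}^2-z_{v,a}^2\big)\ \ge\ d_v\big((y_v-z_{v,a})^2+(z_{v,c}-z_{v,a})^2\big)\ >\ d_v\eta^2 .$$

The energy starts at 0. Since $y$ stays in $[0,1]^V$, the energy never falls below $-2\sum_v d_v$. So the sum of $d_v$ over all updates is at most $2\sum_v d_v/\eta^2$.

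A voter $v$ has at most $d_v$ friends. An update at $v$, together with the inspections it causes, therefore costs $O(md_v)$ operations. Initialization and the first inspections cost $O(m|V|)$. This proves the bound on the number of operations.

At termination, every voter satisfies $|y_v-z_{v,S(v)}|\le\eta$, and $z_{v,c}\le z_{v,S(v)}+\eta$ for all $c\in L(v)$. The first inequality gives

$$\|y-x^S\|_\infty\le\eta+(1-\pi)\|y-x^S\|_\infty,$$

so $\|y-x^S\|_\infty\le\eta/\pi$. Hence $|z_{v,c}-U^S_{v,c}|\le(1-\pi)\eta/\pi$ for all $v$ and $c\in L(v)$. Finally,

$$U^S_{v,c}-x_v^S\ \le\ \eta+\frac{2(1-\pi)\eta}{\pi}\ \le\ \frac{2\eta}{\pi}\ =\ \varepsilon. \qquad\square$$
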